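# Optimal Sensor Profiles for Multi-Sensor Sparse Recovery with Identical Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many multi-sensor systems all sensors share one sampling matrix and differ only through diagonal sensor profiles. For signals that are sparse in the canonical basis, existing guarantees show a gain from extra sensors when the nonzeros are spread over prescribed levels. We ask what the best possible profiles achieve. For Gaussian sensing with $C$ sensors and $s\ge4C\log^3(eC)$, we prove that the least total number of measurements with which basis pursuit recovers all $s$-sparse vectors in $\mathbb C^N$ has the exact order
$$s\log(eN/s)\cdot\min\{C,(N/s)^{1/C}\}.$$
Thus no design reduces the order of the number of samples per sensor until $C$ is nearly $\log(N/s)$, and from $C\approx\log(N/s)$ onwards random profiles give the full $C$-fold reduction. We also find the exact order for sparse and distributed vectors, and we prove that both regimes occur for Fourier sensing.

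## I. Introduction

With one sensor, $\ell^1$ minimization can recover every $s$-sparse vector in $\mathbb C^N$ from a number of measurements of order $sL$, where
$$L=\log(eN/s),$$
and this order cannot be lowered [5].

### A. System model

We study parallel acquisition with *identical sampling*, as formulated by Chun and Adcock [1], [2]. Each of $C$ sensors applies the same random matrix $\tilde A\in\mathbb C^{p\times N}$ after its own profile $H_c=\operatorname{diag}(h_c)$:
$$y=Ax+e,\qquad A=\frac1{\sqrt p}\begin{bmatrix}\tilde AH_1\\ \vdots\\ \tilde AH_C\end{bmatrix},\qquad \sum_{c=1}^CH_c^*H_c=I. \tag{1}$$
The profiles are chosen before $\tilde A$ is drawn. There are $m=Cp$ measurements in total, and $\|e\|_2\le\eta$. The reconstruction $\hat x$ is any solution of the basis pursuit problem
$$\min_z\|z\|_1\quad\text{subject to}\quad\|Az-y\|_2\le\eta. \tag{2}$$
We say that $x$ is *recovered* if it is the only solution when $\eta=0$.

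### B. Applications

In parallel MRI and in generalized sampling the acquisition cost is governed by $p$, so one would like $p$ to fall like $1/C$. This is achieved in [1] for vectors whose support is evenly spread over $D$ levels. If each level holds at most $\lambda s/D$ nonzeros, the measurement condition of [1] carries a factor $\lambda\Upsilon_{\rm identical}$, whose least value over all profiles is $\lambda C/D$. For unrestricted sparse vectors this factor is $C$, which means no gain.

Examples in [2] show that some profiles really do give no gain. Could better profiles avoid this loss, or is it inherent in identical sampling?

### C. Contributions

The answer depends on how $C$ compares with $L$. Put
$$K=(N/s)^{1/C},\qquad \Lambda=\min\{\lambda C/D,\ K\}.$$
For Gaussian sensing, Corollary 3.5 shows that the least achievable $m$ is $sL\Lambda$, up to absolute constants. The factor $\lambda C/D$ is therefore unavoidable when $C\lesssim L/\log L$. It disappears, even for unrestricted sparse vectors, when $C\gtrsim L$.

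Theorem 3.6 extends the first conclusion to a broad class of sensing matrices that includes Fourier sampling. Theorem 3.8 shows that, for Fourier and Walsh sampling, about $\log N(\log\log N)^2$ sensors attain $m\asymp sL$.

### D. Relation to previous work

The guarantees in [1]–[4] are sufficient conditions for given profiles. For identical sampling, diagonal profiles and all canonically sparse vectors, they are linear in $C$. We know of no earlier lower bound beyond $m\gtrsim sL$ that holds for all profiles.

The matrix $A$ is a Khatri–Rao product, and restricted isometry properties of such products are studied in [6], [7]. For independent subexponential columns that approach gives $m\gtrsim s\log^2(eN/m)$ [8]. Our upper bounds have one logarithm. Borrowed techniques are credited where they are used.

### E. Notation

We write $z_k^\sharp$ for the $k$th largest of the numbers $|z_i|$, and set $\sigma_s(z)_1=\sum_{k>s}z_k^\sharp$ and $L_k=\log(eN/k)$. For matrices, $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|$ is the operator norm. *Dyadic* means a power of two. The constants $c_0,c_1,c_2>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute. In a hypothesis, $\gtrsim$ requires a sufficiently large constant.

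## II. Abstract framework

### A. Setup

Call $v_i=(h_{1,i},\dots,h_{C,i})^T$ the *signature* of the index $i$. The normalization in (1) says that $\|v_i\|_2=1$. If $a_i$ is the $i$th column of $\tilde A$, we can arrange the measurements as a matrix:
$$Az=p^{-1/2}\sum_iz_i\,v_ia_i^T\in\mathbb C^{C\times p}.$$

The rows of $\tilde A$ are independent copies of a random vector $\alpha$ that is isotropic, meaning $\mathbb E\alpha_i\bar\alpha_j=\delta_{ij}$. The sensing is *Gaussian* if $\alpha$ is a standard complex Gaussian vector. It is *unimodular* if $|\alpha_i|=1$ for all $i$, as for random Fourier or Walsh sampling.

### B. Signal model

Fix a partition $\mathcal I=\{I_1,\dots,I_D\}$ of $\{1,\dots,N\}$ into levels of equal size, and assume that
$$1\le\lambda\le D\le C,\qquad 4D\le s\le N.$$
As in [1], $\Sigma_{s,\lambda,\mathcal I}$ consists of the $s$-sparse vectors with at most $\lambda s/D$ nonzeros in each level. For $\lambda=D$ it contains all $s$-sparse vectors.

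Our lower bounds use the integers
$$q=\lceil D/(2\lambda)\rceil,\qquad \ell=\lfloor\lambda s/(4D)\rfloor,$$
which satisfy $\ell\ge\lambda s/(8D)$ and $s/16\le q\ell\le3s/8$. We need two elementary facts.

- A vector supported on $q$ levels, with at most $2\ell$ nonzeros in each, belongs to $\Sigma_{s,\lambda,\mathcal I}$.
- If at most $N/4$ indices are discarded, then at least $q$ levels each retain at least $N/(2D)$ indices.

### C. Abstract recovery guarantee

By [9, Thm. 4.19], if
$$\sum_{j\le s}z_j^\sharp\le\tfrac14\|z\|_1+\tau\|Az\|_2\qquad\text{for all }z, \tag{3}$$
then $\|x-\hat x\|_1\lesssim\sigma_s(x)_1+\tau\eta$ for all $x$. The left side of (3) is at most the sum of $kz_k^\sharp$ over dyadic $k\le s$, so we treat one scale at a time. As in [10], [11], random rounding lets us do this without an upper restricted isometry bound.

**Proposition 2.1.** *Let $b_1,\dots,b_N\in\mathbb C^d$ be unit vectors, let $g_1,\dots,g_N\in\mathbb C^n$ be independent standard complex Gaussian vectors, and put $\Phi z=n^{-1/2}\sum_iz_ib_ig_i^T$. Suppose that $1\le k\le N$ and $\kappa,\Delta>0$ satisfy*
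$$\log\det\Big(I+\frac{\kappa\Delta}k\sum_{i\in T}b_ib_i^*\Big)\ge\Delta\qquad\text{whenever }|T|=k, \tag{4}$$
*and that $\theta_k:=\sqrt{\kappa kL_k/(n\Delta)}\le1/8$. Then, outside an event of probability at most $e^{-n\Delta/4}$, the condition $\max_i\|g_i\|_2^2\le2n$ implies*
$$kz_k^\sharp\le40\,\theta_k\|z\|_1+\sqrt{2\kappa k}\,\|\Phi z\|_2\qquad\text{for all }z.$$

*Proof.* Since $\log\det(I+X)\le\operatorname{tr}X$ for $X\succeq0$, (4) gives $\kappa\ge1$. Let $M=\lfloor n\Delta/(32L_k)\rfloor$. Then $M\ge k$ and $\sqrt{\kappa k/M}\le8\theta_k$.

Let $\mathcal G$ be the set of $\zeta\in M^{-1}(\mathbb Z+\mathrm i\mathbb Z)^N$ with $\|\operatorname{Re}\zeta\|_1+\|\operatorname{Im}\zeta\|_1\le4$. Then
$$|\mathcal G|\le\binom{4N+4M}{4M}\le e^{8ML_k}\le e^{n\Delta/4}.$$
Fix $\zeta$ with $\zeta_k^\sharp>0$ and put $t=\kappa\Delta/(k(\zeta_k^\sharp)^2)$. The columns of $\Phi\zeta$ are independent Gaussian vectors, so (4) yields
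$$\mathbb Ee^{-tn\|\Phi\zeta\|_2^2}=\det\Big(I+t\sum_i|\zeta_i|^2b_ib_i^*\Big)^{-n}\le e^{-n\Delta}.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-n\Delta/4}$,
$$k\zeta_k^\sharp\le\sqrt{2\kappa k}\,\|\Phi\zeta\|_2\qquad\text{for all }\zeta\in\mathcal G.$$

Now let $\|z\|_1=1$. Round all real and imaginary parts independently and without bias to adjacent multiples of $1/M$, and call the result $\zeta$. Since $\|\Phi e_i\|_2^2\le2$,
$$\mathbb E(\|\operatorname{Re}\zeta\|_1+\|\operatorname{Im}\zeta\|_1)\le\sqrt2,\qquad \mathbb E\|\Phi(\zeta-z)\|_2^2\le2\sqrt2/M.$$
By Markov's inequality, some outcome has $\zeta\in\mathcal G$ and $\|\Phi(\zeta-z)\|_2^2\le6/M$. Also $\|\zeta-z\|_\infty\le\sqrt2/M$. Hence
$$kz_k^\sharp\le\sqrt{2\kappa k}\big(\|\Phi z\|_2+\sqrt{6/M}\big)+\sqrt2k/M\le\sqrt{2\kappa k}\,\|\Phi z\|_2+40\theta_k.\qquad\blacksquare$$

### D. Abstract obstruction

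The next result is an approximate form of the packing argument of [5]. On the range of a linear map $\Psi$, define the norm $\|Y\|_\Psi=\min\{\|z\|_1:\Psi z=Y\}$.

**Proposition 2.2.** *Let $J_1,\dots,J_n$ be disjoint index sets of size $R\ge2$, and let $V$ be a subspace of the range of $\Psi$. Suppose that:*

*(a) $\|\Psi z\|_\Psi=\|z\|_1$ whenever $z$ is supported in $\bigcup_lJ_l$ and has at most two nonzeros in each $J_l$;*

*(b) for each $(j_l)\in\prod_lJ_l$, there are signs for which $\Psi\sum_l\pm e_{j_l}$ is within $\|\cdot\|_\Psi$-distance $n/50$ of $V$.*

*Then $\dim V\gtrsim n\log R$.*

*Proof.* A Hamming ball of radius $n/10$ in $\prod_lJ_l$ has at most $2^{0.47n}R^{n/10}\le R^{0.57n}$ elements. So there are at least $R^{0.43n}$ words at mutual distance at least $n/10$. By (a), the images of their signed vectors are $n/5$-separated. The nearby points of $V$ are then $4n/25$-separated and have norm at most $51n/50$. Comparing volumes gives $R^{0.43n}\le14^{2\dim V}$. ∎

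## III. Results for diagonal sensor profile matrices

### A. Gaussian sensing: a lower bound for all profiles

Among $N$ points of a ball in $\mathbb C^C$, some $s$ lie in a cluster of relative radius about $K^{-1/2}$. A Euclidean cluster need not obstruct exact recovery, since an invertible mixing of the sensors may spread it out without changing the kernel of $A$. We therefore measure clusters in a norm adapted to the signatures. Its construction is related to the floating bodies used for random polytopes in [12].

**Lemma 3.1.** *For any $v_1,\dots,v_N\in\mathbb C^C$ and any integer $1\le n_0\le N$, there is a seminorm $\nu$ on $\mathbb C^C$ such that:*

*(a) for each $y$, at least $n_0$ indices satisfy $|v_j^*y|\ge\nu(y)$;*

*(b) all but at most $100^Cn_0$ indices satisfy $|v_j^*y|\le2\nu(y)$ for every $y$.*

*Proof.* Let $\phi(y)$ be the $n_0$th largest of the numbers $|v_j^*y|$, and put
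$$\nu(y)=\inf\Big\{\sum_l\phi(y_l):y=\sum_ly_l\Big\}.$$
This is a seminorm, and $\nu\le\phi$ gives (a).

By Carathéodory's theorem for cones, applied to the points $(y_l,\phi(y_l))\in\mathbb R^{2C+1}$, sums of $2C+1$ terms suffice in the infimum. For each $y_l$, fewer than $n_0$ indices have $|v_j^*y_l|>\phi(y_l)$. Hence, for each fixed $y$, at most $(2C+1)n_0$ indices have $|v_j^*y|>\nu(y)$.

Discard these indices for every $y$ in a basis of $\ker\nu$, and for every $y$ in a $1/2$-net of the $\nu$-unit sphere of a complementary subspace. This removes at most $(2C+1)(C+25^C)n_0\le100^Cn_0$ indices. The remaining ones satisfy (b). ∎

**Theorem 3.2.** *Let the sensing be Gaussian and the diagonal profiles arbitrary. If $m\le c_0sL\Lambda$, then with probability at least $1-3e^{-s}$ some vector in $\Sigma_{s,\lambda,\mathcal I}$ is not recovered. When $C\le c_1L$, it can be taken to be a $0/1$ vector that does not depend on $\tilde A$.*

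*Proof.* We choose $c_1$ small, and then $c_0$ small.

Suppose first that $C>c_1L$, so that $\Lambda\le e^{1/c_1}$. Take the values of $q,\ell$ for $\lambda=1$. Inside each of $q$ levels choose $\ell$ disjoint sets of size $\lfloor N/(D\ell)\rfloor\ge eN/s$. If all of $\Sigma_{s,1,\mathcal I}$ is recovered, Proposition 2.2 with $\Psi=A$ and $V$ its range gives $m\gtrsim sL$. This is impossible for small $c_0$.

Now let $C\le c_1L$. Then $L$ is large, $K\ge100$ and $m\le sL^2$.

*Step 1: the support.* Apply Lemma 3.1 with $n_0=\lfloor100^{-C}N/4\rfloor\ge se^{3L/4}$. Let $\nu^*(v)=\sup\{|v^*y|:\nu(y)\le1\}$, which is a norm on $(\ker\nu)^\perp$. There are $q$ levels that each contain at least $N/(2D)$ indices with $\nu^*(v_i)\le2$.

Put $\epsilon=10/\sqrt K$. The ball $\{\nu^*\le2\}$ is covered by at most
$$(1+4/\epsilon)^{2C}\le4^{-C}N/s\le N/(\lambda s)$$
balls of radius $\epsilon$ centred in it. So each of these levels contains a set $S_d$ of $\ell$ indices, with a centre $w_d$, such that
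$$\nu^*(w_d)\le2,\qquad \nu^*(v_i-w_d)\le\epsilon\quad(i\in S_d).$$
Let $x$ be the indicator vector of $S=\bigcup_dS_d$.

*Step 2: the least dual certificate is small.* For $Y\in\mathbb C^{C\times p}$, put
$$f_j(Y)=\operatorname{Re}(v_j^*Y\bar a_j),\qquad \|Y\|_\nu=\max_{\|u\|_2=1}\nu(Yu).$$
If $x$ is recovered, the optimality conditions for (2) show that the system
$$f_i(Y)\ge1\quad(i\in S),\qquad f_j(Y)\le1\quad(j\notin S)$$
is feasible. Let $Y_0$ be its solution of least Frobenius norm. We claim that, outside an event of probability at most $e^{-s}$, feasibility implies $\|Y_0\|_\nu<\tau:=\sqrt{8/L}$.

We count possible bases, as in [13]. For $B\subseteq S^c$, let $Y_B$ be the least-norm solution of the constraints indexed by $S\cup B$, when one exists. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem, $Y_0=Y_B$ for some $B$ with $|B|\le2m$. There are at most $e^{2sL^3}$ such sets.

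Fix $B$ and condition on $(a_i)_{i\in S\cup B}$, which determines $Y_B$. Suppose that $\|Y_B\|_\nu\ge\tau$. By Lemma 3.1(a), at least $n_0-s-2m\ge se^{3L/4}/2$ indices outside $S\cup B$ have $\|Y_B^*v_j\|_2\ge\tau$. For these indices, the $f_j(Y_B)$ are independent centred Gaussians of variance at least $4/L$. Each exceeds $1$ with probability at least $e^{-L/4}$. Thus $Y_B$ satisfies all the constraints with probability at most $\exp(-se^{L/2}/2)$. Summing over $B$ proves the claim.

*Step 3: a small certificate cannot work.* We have
$$q\ell\le\sum_{i\in S}f_i(Y_0)=\sum_d\operatorname{Re}\Big(w_d^*Y_0\sum_{i\in S_d}\bar a_i\Big)+F(Y_0), \tag{5}$$
where $F(Y)=\sum_d\sum_{i\in S_d}\operatorname{Re}((v_i-w_d)^*Y\bar a_i)$. We bound both terms using $\|Y^*v\|_2\le\nu^*(v)\|Y\|_\nu$.

With probability at least $1-e^{-s}$,
$$\sum_d\Big\|\sum_{i\in S_d}a_i\Big\|_2^2\le2\ell(qp+s).$$
By Cauchy–Schwarz, the first term on the right of (5) is then at most $2\tau\sqrt{2q\ell(qp+s)}$.

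The form $F$ vanishes on the kernel of $\|\cdot\|_\nu$. For fixed $Y$ with $\|Y\|_\nu\le1$, it is a centred Gaussian of variance at most $q\ell\epsilon^2/2$. A union bound over a $1/2$-net of size $25^m$ shows that, with probability at least $1-e^{-s}$,
$$F(Y)\le2\epsilon\sqrt{q\ell(4m+s)}\,\|Y\|_\nu\qquad\text{for all }Y.$$
Substituting into (5) and squaring gives
$$1\lesssim\frac1L\Big(\frac p\ell+\frac m{sK}+1\Big)\lesssim\frac m{sL\Lambda}+\frac1L\le c_0+c_1.$$
This is a contradiction when $c_0$ and $c_1$ are small. ∎

### B. Gaussian sensing: profiles that attain the bound

We next show that random signatures have no clusters much tighter than counting forces. The computation is a column-by-column evaluation of a classical matrix integral of Hua [14].

**Lemma 3.3.** *Let the $v_i$ be independent and uniform on the unit sphere of $\mathbb C^C$. With probability at least $1-e^{-C}$, the vectors $b_i=v_i$ satisfy (4) for every $k$, with*
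$$\Delta=\min\{k,C\},\qquad \kappa=\kappa_k:=e^5(eN/k)^{1/C}.$$

*Proof.* Write $v_i=u_i/\|u_i\|_2$ with $u_i$ uniform in the unit ball. Since $v_iv_i^*\succeq u_iu_i^*$, it suffices to treat the $u_i$. Their density is at most $C!/\pi^C$, and
$$\int_{\mathbb C^C}(1+\|u\|_2^2)^{-(C+j)}\,du=\frac{\pi^C(j-1)!}{(C+j-1)!}.$$
Let $t=\kappa\Delta/k$ and $B_j=I+t\sum_{i\le j}u_iu_i^*$. Then $\det B_j=(1+tu_j^*B_{j-1}^{-1}u_j)\det B_{j-1}$. A change of variables in $u_j$ gives
$$\mathbb E(\det B_j)^{-(C+j)}\le t^{-C}\binom{C+j-1}C^{-1}\mathbb E(\det B_{j-1})^{-(C+j-1)}.$$
Now use $\binom{C+j-1}C\ge((C+j-1)/C)^C$ and $\prod_{j\le k}(C+j-1)\ge(\max\{k,C\}/e)^k$. We obtain
$$\mathbb E(\det B_k)^{-(C+k)}\le\Big(\frac{eC}{t\max\{k,C\}}\Big)^{kC}=e^{-4kC}(eN/k)^{-k}.$$
Since $(C+k)\Delta\le2kC$, Markov's inequality and a union bound show that (4) fails for some $k$-set with probability at most $e^{-2kC}$. Summing over $k$ completes the proof. ∎

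**Theorem 3.4.** *Let the sensing be Gaussian and let $s\ge4C\log^3(eC)$. Each of the following holds with probability at least $1-e^{-c_2p}$.*

*(i) Let $H_c$ be the coordinate projection onto $I_c$ for $c\le D$, and zero otherwise. If $m\gtrsim sL\lambda C/D$, then all of $\Sigma_{s,\lambda,\mathcal I}$ is recovered.*

*(ii) Let $C\ge2$ and let the signatures satisfy the conclusion of Lemma 3.3. If $m\gtrsim sLK$, then*
$$\|x-\hat x\|_1\lesssim\sigma_s(x)_1+\sqrt{sK}\,\eta\qquad\text{for all }x\in\mathbb C^N.$$

*Proof.* For $C\ge2$, the hypothesis on $s$ implies
$$C\,s^{1/C}\log(es)\log^2(eC)\lesssim s. \tag{6}$$
Indeed, (6) holds at $s_0=4C\log^3(eC)$, and its left side grows by at most $(s/s_0)^{1/2}\log(es/s_0)$ beyond that point. In particular, in both cases (and also for $C=1$) we have $p\gtrsim sL/C\gtrsim\log(eN)$. So the event $\max_i\|a_i\|_2^2>2p$ and the exceptional events below have total probability at most $e^{-c_2p}$.

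(i) The noiseless problem splits into $D$ single-sensor problems of dimension $N/D$ and sparsity $s'=\lfloor\min\{\lambda s,N\}/D\rfloor$. In each, apply Proposition 2.1 with $b_i=1$, $\Delta=\log2$ and $\kappa=1/\log2$. The sum of the $\theta_k$ over dyadic $k\le s'$ is $O(\sqrt{s'L/p})$, which is small. This gives (3) of order $s'$ on each level.

(ii) Apply Proposition 2.1 with $b_i=v_i$ and $g_i=a_i$, so that $\Phi=A$. Since $L_k\le L\log(es/k)$,
$$\theta_k^2\lesssim\frac{sLK}m\Big(\frac sk\Big)^{1/C}\log\Big(\frac{es}k\Big)\frac{\max\{k,C\}}s.$$
The sum of the $\theta_k$ over dyadic $k\le s$ is $O(\sqrt{sLK/m})$. For $k\ge C$ this follows from geometric decay, and for $k<C$ it follows from (6). Likewise $\sum_k\sqrt{\kappa_kk}\lesssim\sqrt{sK}$. Hence (3) holds with $\tau\lesssim\sqrt{sK}$. ∎

Theorems 3.2 and 3.4 together answer the design question.

**Corollary 3.5.** *Let the sensing be Gaussian and let $s\ge4C\log^3(eC)$. Let $m^*$ be the least $m$ for which some diagonal profiles recover all of $\Sigma_{s,\lambda,\mathcal I}$ with probability at least $1/2$. Then*
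$$m^*\asymp s\log(eN/s)\cdot\min\Big\{\frac{\lambda C}D,\ \Big(\frac Ns\Big)^{1/C}\Big\}.$$

### C. General sensing with few sensors

Suppose that the isotropic vector $\alpha$ satisfies
$$\mathbb E\Big|\sum_iz_i(|\alpha_i|^2-1)\Big|^2\le\rho\|z\|_2^2\qquad\text{for all }z. \tag{7}$$
One may take $\rho=0$ for unimodular sensing, and $\rho=\max_i\mathbb E|\alpha_i|^4$ if the entries are independent.

**Theorem 3.6.** *Assume (7), let the diagonal profiles be arbitrary, and let $C\log(eL)\le c_1L$. If $m\le c_0sL\lambda C/D$, then with probability at least $1-(1+\rho)\sqrt{s/N}$ some vector in $\Sigma_{s,\lambda,\mathcal I}$ is not recovered.*

*Proof.* For small $c_0,c_1$, we know that $L$ is large, $C\le L$ and $p\le sL$.

*Step 1: whitening.* We use the reweighting of [15], with a short proof. For $\delta>0$, maximize $\sum_i\omega_i$ over the compact set of $\omega\in[0,1]^N$ satisfying
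$$\omega_iv_i^*\Big(\delta I+\sum_j\omega_jv_jv_j^*\Big)^{-1}v_i\le8C/N\qquad\text{for all }i.$$
Raising $\omega_i$ can only lower the other left sides, so equality holds whenever $\omega_i<1$. The left sides sum to at most $C$. Hence at most $N/8$ weights differ from $1$.

Take a limit point as $\delta\to0$. With $Q=N^{-1}\sum_j\omega_jv_jv_j^*$, it satisfies $\omega_iv_iv_i^*\preceq8CQ$. Working in the range of $Q$, put
$$u_i=Q^{-1/2}(\sqrt{\omega_i}\,v_i),\qquad \Psi z=\sum_iz_i\,u_i\otimes a_i.$$
Then $\|u_i\|_2^2\le8C$ and $N^{-1}\sum_iu_iu_i^*=I$.

If $z$ is recovered and is supported where $\omega_i=1$, then $\|\Psi z\|_\Psi=\|z\|_1$. Indeed, $\Psi z'=\Psi z$ implies that $(\sqrt{\omega_i}z_i')_i$ has the same measurements as $z$, so $\|z'\|_1\ge\|z\|_1$.

*Step 2: few poorly spanned directions.* The $(r,r')$ block of $N^{-1}\Psi\Psi^*$ is $N^{-1}\sum_i\tilde A_{ri}\overline{\tilde A_{r'i}}u_iu_i^*$. Using isotropy for $r\ne r'$ and (7) for $r=r'$,
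$$\mathbb E\|N^{-1}\Psi\Psi^*-I\|_2^2\le\frac{p^2+\rho p}{N^2}\sum_i\|u_i\|_2^4\le\frac{8C^2p(p+\rho)}N.$$
Let $W$ be the span of the eigenvectors of $N^{-1}\Psi\Psi^*$ with eigenvalue below $1/2$. By the inequalities of Markov and Chebyshev,
$$\dim W\le p\qquad\text{and}\qquad\sum_i\|a_i\|_2^2\le2pN,$$
except with probability at most $32C^2(p+\rho)/N+\rho/(pN)\le(1+\rho)\sqrt{s/N}$.

Every $Y\in W^\perp$ has a preimage $z$ with $\|z\|_2\le\sqrt{2/N}\|Y\|_2$. Therefore
$$\|Y\|_\Psi\le\sqrt2\,\|Y\|_2\qquad(Y\in W^\perp). \tag{8}$$

*Step 3: clustering.* Discard the indices with $\omega_i<1$ or $\|a_i\|_2^2>16p$. There are at most $N/4$ of them.

Let $\epsilon=1/(1200\sqrt L)$. The Euclidean ball of radius $\sqrt{8C}$ is covered by at most $(10^4L)^{2C}\le e^{L/2}$ balls of radius $\epsilon$. So in each of $q$ levels, at least $Ne^{-L/2}/(2D)$ remaining indices have $u_i$ within $\epsilon$ of a common centre $w_d$. From each cluster take $\ell$ disjoint sets of a common size $R\ge e^{L/4}$, which is possible because $\lambda\le L$. This gives $n=q\ell$ sets $J_l$.

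Choose one index from each $J_l$. By averaging over signs, some signed sum $z$ of the corresponding basis vectors satisfies $\Psi z=Y'+Y''$, where
$$Y'\in V_0:=\operatorname{span}\{w_d\}\otimes\mathbb C^p,\qquad\|Y''\|_2^2\le16np\epsilon^2.$$
Since $p\le16nL$, (8) shows that the component of $Y''$ in $W^\perp$ has $\|\cdot\|_\Psi$-norm at most $n/50$.

If all of $\Sigma_{s,\lambda,\mathcal I}$ were recovered, Proposition 2.2 would therefore apply with $V=(V_0+W)\cap\operatorname{range}\Psi$. It would give $(q+1)p\gtrsim q\ell L$, that is, $m\gtrsim sL\lambda C/D$. This contradicts the hypothesis when $c_0$ is small. ∎

### D. Unimodular sensing with many sensors

We now exchange the roles of the two factors in Proposition 2.1. The signatures supply the Gaussian randomness, and the columns of $\tilde A$ must satisfy (4). Assume that $N\ge16$.

**Lemma 3.7.** *Let the sensing be unimodular, $n=\lceil\log N\rceil$ and $p\ge n^6$. With probability $1-O(N^{-2})$, the vectors $b_i=a_i/\sqrt p$ satisfy (4) for every $k$, with $\kappa=2$ and $\Delta=\min\{k,p\}/500$.*

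*Proof.* Put $\gamma_{ij}=b_j^*b_i$. It suffices to show that, whenever $|T|=k$,
$$\sum_{i,j\in T}|\gamma_{ij}|^2\le250k^2/\min\{k,p\}, \tag{9}$$
because (4) then follows from $\log(1+t)\ge t-t^2/2$. By Hoeffding's inequality, $|\gamma_{ij}|^2\le16n/p$ for all $i\ne j$, except with probability $4N^{-2}$. This proves (9) for $k\le n^5$.

For larger $k$ we average over $n$-subsets $U$. Let $X_U=(\alpha_i\bar\alpha_j)_{i\ne j\in U}$, which has mean zero and norm at most $n$. Its covariance matrix has entries $\mathbb E\alpha_i\bar\alpha_j\bar\alpha_{i'}\alpha_{j'}$. The entries with $\{i,j\}=\{i',j'\}$ form a block-diagonal matrix of operator norm at most $2$. Call $U$ *good* if the squared moduli of the other entries sum to at most $1$. For good $U$ the covariance has operator norm at most $3$.

The vector Bernstein inequality [9, Cor. 8.45] states that $p$ independent copies of a centred vector $X$, with $\|X\|_2\le n$ and $\|\mathbb EXX^*\|\le\sigma^2$, satisfy
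$$\mathbb P\Big(\Big\|\sum_rX_r\Big\|_2\ge n\sqrt p+t\Big)\le\exp\Big(-\frac{t^2/2}{p\sigma^2+2n^2\sqrt p+tn/3}\Big).$$
For $\sigma^2=3$ and $t=9n\sqrt p$, the right side is at most $e^{-5n^2}$. There are at most $e^{n^2}$ sets $U$. So, except with probability $e^{-4n^2}$,
$$\sum_{i\ne j\in U}|\gamma_{ij}|^2\le100n^2/p\qquad\text{for every good }U.$$

Now let $|T|=k>n^5$, and let $U$ be a uniformly random ordered $n$-subset of $T$. In a covariance entry with $\{i,j\}\ne\{i',j'\}$, some index occurs only once. Given the entry's other indices, that index is uniform over at least $k-3$ values. The $\alpha_i$ are orthonormal and unimodular, so Bessel's inequality bounds the mean squared modulus of the entry by $1/(k-3)$. Hence $U$ fails to be good with probability at most $n^4/(k-3)\le2/n$.

It follows that the average of $|\gamma_{ij}|^2$ over $i\ne j\in T$ is at most
$$\frac{200}p+\frac2n\cdot\frac{16n}p=\frac{232}p,$$
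which gives (9). ∎

**Theorem 3.8.** *Let the sensing be unimodular, and let the signatures be independent and uniform on the unit sphere. Suppose that*
$$C\gtrsim\log N(\log\log N)^2,\qquad p\gtrsim\log^6N,\qquad m\gtrsim s\log(eN/s).$$
*Then, with probability $1-O(1/N)$,*
$$\|x-\hat x\|_1\lesssim\sigma_s(x)_1+\sqrt s\,\eta\qquad\text{for all }x\in\mathbb C^N.$$

*Proof.* By [9, Thm. 12.31], there is a dyadic $k_0\asymp p/\log^4N$ such that $\tilde A/\sqrt p$ has restricted isometry constant $\delta_{2k_0}\le1/10$ with probability at least $1-1/N$. The Gram matrix of $A$ is the entrywise product of the Gram matrix of $\tilde A/\sqrt p$ with a positive semidefinite matrix of unit diagonal. Such a multiplication fixes $I$ and does not increase operator norms. So $A$ also has $\delta_{2k_0}\le1/10$. By [9, Thm. 6.13], this implies
$$\sum_{j\le\min\{k_0,s\}}z_j^\sharp\le\tfrac18\|z\|_1+O(\sqrt s)\|Az\|_2. \tag{10}$$

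It remains to treat dyadic $k$ with $k_0\le k\le s$. Write $v_i=g_i/\|g_i\|_2$ with $g_i$ standard Gaussian in $\mathbb C^C$. With probability $1-O(1/N)$, we have $C/2\le\|g_i\|_2^2\le2C$ for all $i$.

Condition on a matrix $\tilde A$ satisfying Lemma 3.7, and apply Proposition 2.1 with $b_i=a_i/\sqrt p$ and $n=C$. For $z_i'=z_i\sqrt C/\|g_i\|_2$ we have $\Phi z'=(Az)^T$. Hence
$$kz_k^\sharp\le80\theta_k\|z\|_1+O(\sqrt k)\|Az\|_2,\qquad\theta_k^2=1000L_k\max\{k,p\}/m.$$
The exceptional probabilities sum to $O(1/N)$.

There are $O(\log\log N)$ scales with $k_0\le k\le p$, and each has $\theta_k\lesssim\sqrt{\log N/C}$. The scales $p<k\le s$ contribute $\sum_k\theta_k\lesssim\sqrt{sL/m}$. Thus $80\sum_k\theta_k\le1/8$. Together with (10), this proves (3) with $\tau\lesssim\sqrt s$. ∎

For Walsh sensing, Theorem 3.8 uses fewer measurements *in total* than one randomly subsampled sensor requires. When $s$ and $N/s$ exceed a fixed power of $\log N$, such a sensor needs order $s\log s\log(N/s)$ rows for uniform recovery by any algorithm [16]. The sensors above share one sampling pattern and need only order $s\log(N/s)$ measurements together.

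### E. Discussion

The lower bounds concern basis pursuit and not identifiability. With Gaussian sensing and random signatures, any $m\le N$ columns of $A$ are almost surely independent, because their determinant is a polynomial that is nonzero at the columns $e_c\otimes e_r$. So $m\ge2s$ measurements determine every $s$-sparse vector, for every $C$.

The exact formula is proved only for Gaussian sensing. For unimodular sensing with $\log^8N\le s\le N^{0.99}$, say, Theorems 3.6 and 3.8 locate the transition at $C=(\log N)^{1+o(1)}$, but leave its shape open. We have not optimized constants, and the lower bounds improve on $m\gtrsim sL$ only when $N/s$ is very large.

## IV. Examples of diagonal sensor profiles

Throughout this section, we assume the hypotheses of Corollary 3.5.

### A. Piecewise constant sensor profiles

The piecewise constant profiles of [1] give each level a single signature, and these $D$ signatures are orthonormal. The resulting matrix differs from that of Theorem 3.4(i) by a unitary mixing of the sensors, so it has the same guarantee. These profiles are therefore order optimal among all diagonal profiles whenever $\lambda C/D\lesssim(N/s)^{1/C}$. In particular, this holds whenever $C\le L/\log L$ and $L$ is large.

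### B. Random sensor profiles

In the remaining range, random signatures are order optimal, and they make no use of the levels. For unrestricted $s$-sparse vectors and large $L$, the optimal number of samples per sensor is as follows.

| Number of sensors | Order of $m^*/C$ | Optimal design |
|---|---|---|
| $C\le L/\log L$ | $sL$ | one active sensor |
| $C\approx\beta L/\log L$, with $\beta>1$ fixed | $sL^{1/\beta}\log L$ | random signatures |
| $C\ge L$ | $sL/C$ | random signatures |

The first $L/\log L$ sensors save at most a constant factor. Multiplying their number by $\log L$ then saves a factor of order $L$.

## References

[1] I. Y. Chun and B. Adcock, "Optimal sparse recovery for multi-sensor measurements," arXiv:1603.06934, 2016.

[2] I. Y. Chun and B. Adcock, "Compressed sensing and parallel acquisition," arXiv:1601.06214, 2016.

[3] I. Y. Chun, C. Li, and B. Adcock, "Sparsity and parallel acquisition: Optimal uniform and nonuniform recovery guarantees," arXiv:1603.08050, 2016.

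[4] I. Y. Chun and B. Adcock, "Uniform recovery from subgaussian multi-sensor measurements," arXiv:1610.05758, 2016.

[5] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, 2010.

[6] S. Khanna and C. R. Murthy, "On the restricted isometry of the columnwise Khatri–Rao product," arXiv:1709.05789, 2017.

[7] A. Fengler and P. Jung, "On the restricted isometry property of centered self Khatri–Rao products," arXiv:1905.09245, 2019.

[8] R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, "Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling," arXiv:0904.4723, 2009.

[9] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[10] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.*, 2017.

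[11] G. V. Livshyts, "The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding," *J. Anal. Math.*, 2021.

[12] O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson, and H. Rauhut, "On the geometry of polytopes generated by heavy-tailed random vectors," *Commun. Contemp. Math.*, 2022.

[13] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, 1995.

[14] L. K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*. Amer. Math. Soc., 1963.

[15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[16] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Hadamard matrices," arXiv:1903.12135, 2019.
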